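\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\saw}[1]{\langle #1\rangle}

\title{Diophantine Lower Bounds for the Grid Error in One-Dimensional Gaussian
Kullback--Leibler Unbalanced Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the closed-form value of quadratic Kullback--Leibler
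(KL) unbalanced transport between non-degenerate Gaussians on the line is
recovered by sampling both densities on infinite uniform grids of mesh \(h\).
The answer depends on the arithmetic of the slope \(L\) of the optimal map.
For irrational \(L\) the error is \(Ah^2+R_h\) with \(R_h=o(h^2)\), and we prove
that \(R_h\) is never \(o(h^4\log(1/h))\). For quadratic irrationals, \(R_h\) is
asymptotic to a negative multiple of \(h^4\log(1/h)\). For a random slope with
a density, it has size \(h^4\log^2(1/h)\) and a L\'evy limit law. If \(L\) has
irrationality exponent \(\mu>2\), no fixed linear extrapolation over dyadic
meshes has order above \(2+2/(\mu-1)\), and every smaller order is attained.
For rational \(L\) we find the coefficient of \(h^2\) in closed form. It
depends on the grid offsets and need not converge. The proofs use a discrete
dual certificate whose potentials are Birkhoff sums over the rotation by \(L\).
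\end{abstract}

\section{Introduction}

A transport problem with an exact solution lets one measure the error of a
numerical method. For unbalanced transport with KL marginal penalties
\cite{lms,cpsv}, Gaussian problems of this kind were solved by Janati,
Muzellec, Peyr\'e and Cuturi \cite{janati} in the presence of coupling entropy.
Yang and Zhang \cite{yz} solved the problem without it, for two independent
penalties. Their minimizer lies on the graph of an affine map whose linear
part solves a Riccati equation.

That formula is exact, so what remains to be improved is its use as a
benchmark. Yang and Zhang compare it with four one-dimensional grid
computations \cite[Table~2]{yz} and make no convergence claim. The reported
gaps decay roughly like the square of the mesh. We ask how far such a
comparison can be pushed, in particular by subtracting the leading error or
by extrapolating in the mesh.

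The closest numerical analysis known to us gives upper bounds for balanced
transport. Bartels and Hertzog \cite{bh} obtain second-order cost bounds for
smooth costs with interpolated weights, and Li and Nochetto \cite{ln} estimate
the plans. Chizat et al.\ \cite[Prop.~6]{crlvp} prove a second-order grid bound
at positive entropy, and Jacobs and Phillips \cite{jp} bound the unregularized
grid error for H\"older densities. Wang, Wang and Shafto \cite{wws} use
Richardson extrapolation in the grid size, assuming an expansion in powers.
We show that the benchmark of \cite{yz} has no such expansion through order four
when its slope is irrational.

A second source is the theory of irrational rotations. The variance of the sums
\(\sum_{k\le n}(\{kL\}-\frac12)\) is governed by
\(\sum_k k^{-2}\|kL\|^{-2}\), where \(\|\cdot\|\) is the distance to \(\Z\).
This circle of ideas goes back to Davenport \cite{davenport}. Beck \cite{beck}
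evaluated the sum for quadratic irrationals, and the limit law for random
\(L\) comes from Borda \cite{borda}. We use their results as stated in
Section~4. Two further ingredients are classical: the Fourier calculus of
rounding errors \cite{wk}, which produces the Sheppard-type constant \(1/12\),
and the staircase potentials of monotone transport, used for unbalanced problems
in \cite{svp}. What is new here is that KL relaxation lowers the discrete
value by a multiple of the variance of these potentials, and that this gain
determines the second term of the error.

We work with non-degenerate Gaussians on the line, arbitrary positive penalties,
and pointwise quadrature weights on untruncated uniform grids.
Theorem~\ref{thm:main} expresses the second term of the error through the
Diophantine sum above, and Theorem~\ref{thm:rational} treats rational slopes.
Section~4 derives the lower bound for all irrational slopes, the asymptotics
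for quadratic and random slopes, and the obstruction to extrapolation.

\section{Asymptotic results}

For finite measures put \(\KL(\rho\mid\eta)=\int(r\log r-r+1)\dd\eta\) if
\(\rho=r\eta\), and \(+\infty\) otherwise. Given \(\tau_0,\tau_1>0\), let
\[
 \mathsf U(\alpha,\beta)=\inf_{\gamma\ge0}
 \Bigl\{\int(x-y)^2\dd\gamma+\tau_0\KL(\gamma_0\mid\alpha)
 +\tau_1\KL(\gamma_1\mid\beta)\Bigr\},
\]
where \(\gamma_0,\gamma_1\) are the marginals of \(\gamma\). Fix
\(\alpha=a\cN(m_0,\sigma_0^2)\) and \(\beta=b\cN(m_1,\sigma_1^2)\) with
\(a,b,\sigma_0,\sigma_1>0\), and write \(\mathsf U=\mathsf U(\alpha,\beta)\).
Set \(r_i=2/\tau_i\), and let \(L\) be the positive root of
\begin{equation}\label{eq:riccati}
 (\sigma_1^{-2}+r_1)L^2-(r_1-r_0)L=\sigma_0^{-2}+r_0 .
\end{equation}
Every \(L>0\) occurs for suitable variances. We use the following result of
\cite[Thm.~2.1 and Prop.~3.2]{yz}. There are \(M,P>0\), real numbers
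\(u_*,v_*\), and polynomials \(\phi,\psi\) of degree at most two such that, with
\(T(x)=v_*+L(x-u_*)\) and \(p_*=\cN(u_*,P)\),
\begin{equation}\label{eq:certificate}
\begin{gathered}
 e^{-\phi/\tau_0}\alpha=Mp_*,\qquad e^{-\psi/\tau_1}\beta=M\,T_\#p_*,\\
 (x-y)^2-\phi(x)-\psi(y)=L^{-1}(y-T(x))^2,\qquad
 \mathsf U=\tau_0(a-M)+\tau_1(b-M).
\end{gathered}
\end{equation}

For each \(h>0\) choose offsets \(o_0,o_1\in\R\), which may depend on \(h\).
Identifying a measure with its density, define
\[
 \alpha_h=h\sum_{x\in o_0+h\Z}\alpha(x)\delta_x,\qquad
 \beta_h=h\sum_{y\in o_1+h\Z}\beta(y)\delta_y,\qquad
 \mathsf U_h=\mathsf U(\alpha_h,\beta_h).
\]
Put
\[
 A=\frac{M(L+L^{-1})}{12},\qquad B=\frac{M(r_0+r_1)}{8\pi^4},\qquad
 R_h=\mathsf U_h-\mathsf U-Ah^2 .
\]
Call an integer \(q\ge1\) \emph{admissible} if \(\|kL\|\ge1/(2q)\) for
\(1\le k<q\). Denominators of continued-fraction convergents of \(L\) are
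admissible; see \eqref{eq:cf}. For admissible \(q\) let
\[
 D_q=\sum_{k=1}^{q-1}\frac1{k^2\|kL\|^2}.
\]
Throughout, \(h\) is sufficiently small. This threshold and all constants may
depend on \(\alpha,\beta,\tau_0,\tau_1\), but not on \(h\), \(q\) or the offsets.

\begin{theorem}[Second term]\label{thm:main}
For every admissible \(q\le1/h\),
\begin{equation}\label{eq:main}
 R_h=-B\,h^4D_q+O\bigl(h^2q^{-2}+h^6q^2D_q\bigr).
\end{equation}
\end{theorem}

The first term dominates when \(D_q^{-1/2}\ll hq\ll1\). For a rational slope
the sums \(D_q\) stay bounded, and a different formula applies. Put
\[
 \theta_0=\frac{o_0-u_*}{h},\qquad \theta_1=\frac{o_1-v_*}{h},\qquad
 \lambda=\frac1{LP(r_0+r_1)} .
\]

\begin{theorem}[Rational slope]\label{thm:rational}
Let \(L=\ell/q\) in lowest terms, and let
\(\vartheta=\|\ell(\theta_0+\frac12)-q(\theta_1+\frac12)\|\). Then
\[
 R_h=\frac{M F(\vartheta)}{\ell q}\,h^2+O(h^3),\qquad
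 F(\vartheta)=
 \begin{cases}
 (1+\lambda)\vartheta^2-\frac16,&\vartheta\le\frac1{2(1+\lambda)},\\[3pt]
 \frac1{12}-(1+\lambda^{-1})(\frac12-\vartheta)^2,&\vartheta\ge\frac1{2(1+\lambda)}.
 \end{cases}
\]
\end{theorem}

The function \(F\) increases from \(-1/6\) to \(1/12\) on \([0,\frac12]\). If
\(o_0=o_1=0\) and \(T(0)\ne0\), then \(\vartheta\) sweeps this interval
infinitely often as \(h\to0\), so \(h^{-2}(\mathsf U_h-\mathsf U)\) has no limit.

\section{Proof of the main theorems}

Write \(\ee(t)=e^{2\pi it}\) and \(\omega_k=\|kL\|\). The sawtooth function and
its Fourier series are
\[
 \saw t=t-\lfloor t+\tfrac12\rfloor\sim\sum_{k\ne0}s_k\ee(kt),\qquad
 s_k=\frac{(-1)^{k+1}}{2\pi ik}.
\]
We call a term \emph{negligible} if it is \(O(e^{-c/h^2})\) for some \(c>0\).

\paragraph{Reduction to two grids.}
Suppose that \(\varphi\) has at most quadratic growth and that \(\eta\) and
\(e^{-\varphi/\tau}\eta\) have Gaussian tails. Then
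\begin{equation}\label{eq:shift}
 \int\varphi\dd\rho+\tau\KL(\rho\mid\eta)
 =\tau\KL(\rho\mid e^{-\varphi/\tau}\eta)+\tau\int(1-e^{-\varphi/\tau})\dd\eta
\end{equation}
whenever either divergence is finite, since \(\rho\) then has a finite second
moment. Apply this with \(\phi,\psi\) from \eqref{eq:certificate}, divide the
plan by \(M\), and use the coordinates \(x-u_*\) and \((y-v_*)/L\).
By Poisson summation, the quadrature error for the mass of a Gaussian is
negligible. Thus, up to a negligible term,
\begin{equation}\label{eq:reduction}
 \mathsf U_h-\mathsf U=MG_h,\qquad G_h=\inf_\gamma\cF(\gamma),
\end{equation}
where
\[
 \cF(\gamma)=L\int(x-y)^2\dd\gamma+\tau_0\KL(\gamma_0\mid p^0)
 +\tau_1\KL(\gamma_1\mid p^1).
\]
Here both reference measures sample the same density \(p=\cN(0,P)\):
\[
 h_0=h,\qquad h_1=h/L,\qquad \Gamma_i=h_i(\theta_i+\Z),\qquad
 p^i=h_i\sum_{x\in\Gamma_i}p(x)\delta_x .
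\]
We may take \(\theta_0\in[0,1)\). Let \(x_n=h(n+\theta_0)\) and
\(\xi_n=x_n+h/2\). The nearest-point maps onto the two grids are
\[
 X(t)=t-h_0\saw{t/h_0-\theta_0},\qquad Y(t)=t-h_1\saw{t/h_1-\theta_1}.
\]
Their level sets are called cells; the cell of \(x_n\) is
\([\xi_{n-1},\xi_n)\). The symbols \(\E\) and \(\|\cdot\|_2\) refer to
\(t\sim p\).

For an interval \(I\) of length \(O(h)\) and midpoint \(m\), the identity
\(p(m+v)=p(m)e^{-mv/P-v^2/(2P)}\) and the bound \(\cosh z\le e^{z^2/2}\) give
\begin{equation}\label{eq:cell}
 \log\frac{\int_Ip}{|I|\,p(m)}=O\bigl(h^2(1+m^2)\bigr).
\end{equation}
By the Cauchy--Schwarz inequality, every function \(\varphi\) on \(\Gamma_0\)
with \(\|\varphi(X)\|_2<\infty\) therefore satisfies
\begin{equation}\label{eq:quad}
 \Bigl|\int\varphi\dd p^0-\E\varphi(X)\Bigr|\le Ch^2\|\varphi(X)\|_2 .
\end{equation}
The same holds for \(\Gamma_1\), \(p^1\) and \(Y\).

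\paragraph{Staircase potentials.}
Both theorems use the following discrete certificate.

\begin{lemma}\label{lem:stair}
Let \((\eta_n)_{n\in\Z}\) be non-decreasing with \(\eta_n=\xi_n+O(h)\). Define
\(f\) on \(\Gamma_0\), up to a constant, and \(g\) on \(\Gamma_1\) by
\[
 f(x_{n+1})-f(x_n)=2Lh(\xi_n-\eta_n),\qquad
 g(y)=\min_n\{L(x_n-y)^2-f(x_n)\}.
\]
The slack \(S(x,y)=L(x-y)^2-f(x)-g(y)\) is non-negative, and \(S(x_n,y)=0\)
if \(\eta_{n-1}\le y\le\eta_n\). Every plan on \(\Gamma_0\times\Gamma_1\)
satisfies
\begin{equation}\label{eq:gap}
 \cF(\gamma)=G_-+\int S\dd\gamma+\tau_0\KL(\gamma_0\mid e^{-f/\tau_0}p^0)
 +\tau_1\KL(\gamma_1\mid e^{-g/\tau_1}p^1),
\end{equation}
where
\(G_-=\tau_0\int(1-e^{-f/\tau_0})\dd p^0+\tau_1\int(1-e^{-g/\tau_1})\dd p^1\).
In particular \(G_h\ge G_-\).
\end{lemma}

\begin{proof}
The increments of \(n\mapsto L(x_n-y)^2-f(x_n)\) are \(2Lh(\eta_n-y)\), which
are non-decreasing. This locates the minimum. Both \(f\) and \(g\) grow at most
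linearly, so \eqref{eq:shift} gives \eqref{eq:gap}.
\end{proof}

To bound the divergences in \eqref{eq:gap} we use
\(0\le ve^v-e^v+1\le v^2e^{|v|}\). If the logarithm of the density ratio is
\(O(\delta(1+x^2))\) with \(\delta\) small, and
\(|f(x)|,|g(x)|\le C(1+|x|)\), then the divergence is \(O(\delta^2)\).

\paragraph{Cost of rounding.}
Up to negligible terms, each sawtooth in the definition of \(X,Y\) has mean
zero and second moment \(1/12\). Since \(Lh_0h_1=h^2\), up to a negligible term
\begin{equation}\label{eq:round}
 L\,\E(X-Y)^2=\frac{L+L^{-1}}{12}h^2-2h^2J,
\end{equation}
where
\[
 J=\E\bigl[\saw{t/h-\theta_0}\saw{Lt/h-\theta_1}\bigr]
 =\sum_{k,l\ne0}s_k\overline{s_l}\,\ee(l\theta_0-k\theta_1)\,
 e^{-2\pi^2P(kL-l)^2/h^2}.
\]
The expansion is justified by \(L^2(p)\) convergence of the Fourier series.
As \(|k|L\le|l|(1+|kL-l|)\), the double series converges absolutely and
\begin{equation}\label{eq:Jbound}
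 |J|\le C\sum_{k\ge1}k^{-2}e^{-c\omega_k^2/h^2}.
\end{equation}

Now fix an admissible \(q\le1/h\), write \(D=D_q\), and set
\[
 \eps=q^{-1}+h^2q\sqrt D .
\]
We shall prove \eqref{eq:main} with error \(O(h^2\eps^2)\). Admissibility has
the following meaning:
\begin{equation}\label{eq:sep}
 \text{any \(q\) consecutive terms of \((nL+\theta)_n\) are
 \(1/(2q)\)-separated modulo one.}
\end{equation}
Consequently
\begin{equation}\label{eq:eps}
 \sum_{k=1}^{q-1}\omega_k^{-2}\le Cq^2,\qquad h\le\eps\le C,\qquad
 h^2\sqrt D\le\eps^2 .
\end{equation}
In \eqref{eq:Jbound}, the terms with \(k<q\) contribute at most
\(C\sum_{k<q} k^{-2}h^4\omega_k^{-4}\le Ch^4q^2D\). By \eqref{eq:sep} and
\(hq\le1\), the block \(jq\le k<(j+1)q\) contributes at most \(C(jq)^{-2}\).
Hence
\begin{equation}\label{eq:J}
 J=O(\eps^2).
\end{equation}

\paragraph{Structure of the potentials.}
Apply Lemma~\ref{lem:stair} with \(\eta_n=Y(\xi_n)\), and put
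\(\theta=L(\theta_0+\frac12)-\theta_1\). Then \(S(X(t),Y(t))=0\) for all \(t\),
so that
\begin{equation}\label{eq:fg}
 f(x_{n+1})-f(x_n)=2h^2\saw{nL+\theta},\qquad
 f(X)+g(Y)=L(X-Y)^2=O(h^2).
\end{equation}
Thus \(f\) is a Birkhoff sum. We split it at frequency about \(q\).

Fix an even Schwartz function \(\chi\) with \(0\le\widehat\chi\le1\), such that
\(\widehat\chi=1\) on \([-\frac14,\frac14]\) and \(\widehat\chi=0\) outside
\((-\frac12,\frac12)\). Let \(\Lambda\) be the convolution of the sawtooth with
\(q\chi(q\,\cdot)\), and let \(\varrho(t)=\saw t-\Lambda(t)\). Then
\(|\Lambda|\le C\). The convolution preserves the function \(t\), and
\(\lfloor t-v+\frac12\rfloor=\lfloor t+\frac12\rfloor\) for
\(|v|<\|t-\frac12\|\). Hence \(|\varrho(t)|\le C(1+q\|t-\frac12\|)^{-2}\), and
\eqref{eq:sep} gives
\begin{equation}\label{eq:block}
 \sum_{n=m}^{m+q-1}|\varrho(nL+\theta)|\le C\qquad(m\in\Z).
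\end{equation}
With sums over \(0<|k|<q/2\), define the real sequences \(W_n,Z_n\) by
\[
 w_k=\frac{s_k\widehat\chi(k/q)}{\ee(kL)-1},\qquad
 W_n=\sum_kw_k\ee(k(nL+\theta)),\qquad
 Z_n=\sum_k\frac{w_k\,\ee(k(nL+\theta))}{\ee(kL)-1}.
\]
Then \(Z_{n+1}-Z_n=W_n\) and \(W_{n+1}-W_n=\Lambda(nL+\theta)=O(1)\).
By Cauchy--Schwarz and \eqref{eq:eps},
\[
 |Z_n|\le C\sum_{k=1}^{q-1}\frac1{k\omega_k^2}\le Cq\sqrt D\le C\eps/h^2 .
\]
Taking \(m=\lceil\sqrt\eps/h\rceil\) in \(Z_{n+m}-Z_n=mW_n+O(m^2)\) gives
\(|W_n|\le C\sqrt\eps/h\).

Choose the free constant so that \(f(x_0)=2h^2W_0\). Then
\[
 f(x_n)=2h^2(W_n+V_n),\qquad V_0=0,\qquad V_{n+1}-V_n=\varrho(nL+\theta),
\]
and \(|V_n|\le C(1+|n|/q)\) by \eqref{eq:block}. Extend \(W\) and \(V\) to
\(\R\) as constants on the cells of \(\Gamma_0\). Let \(Z\) be the piecewise
linear function with \(Z(\xi_{n-1})=hZ_n\), so that \(Z'=W\). We have shown
\begin{equation}\label{eq:sizes}
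 h^2|Z|\le Ch\eps,\qquad h^2|W|\le Ch\sqrt\eps,\qquad
 h^2|V(t)|\le Ch\eps(1+|t|).
\end{equation}
Together with \eqref{eq:fg}, this gives, on the respective grids,
\begin{equation}\label{eq:fgW}
 f(x)=2h^2W(x)+O(h\eps(1+|x|)),\qquad g(y)=-2h^2W(y)+O(h\eps(1+|y|)).
\end{equation}
In particular \(|f(x)|,|g(x)|\le Ch\sqrt\eps\,(1+|x|)\).

\paragraph{Dual value.}
We first compute the second moments of the potentials.

\begin{lemma}\label{lem:variance}
Both \(\E f(X)^2\) and \(\E g(Y)^2\) equal \(h^4D/(2\pi^4)+O(h^2\eps^2)\).
Moreover, \(h^2(\|f(X)\|_2+\|g(Y)\|_2)=O(h^2\eps^2)\).
\end{lemma}

\begin{proof}
We have \(\sin^{-2}(\pi kL)=(\pi\omega_k)^{-2}+O(1)\). By \eqref{eq:eps}, the
terms with \(k>q/4\) contribute \(O(1)\) to \(D\). Therefore
\[
 \sum_k|w_k|^2=\sum_{1\le k<q/2}\frac{\widehat\chi(k/q)^2}{8\pi^2k^2\sin^2(\pi kL)}
 =\frac D{8\pi^4}+O(1).
\]
Poisson summation gives
\(|\sum_nhp(x_n)\ee(nmL)|\le Ce^{-c\omega_m^2/h^2}\le Ch^2\omega_m^{-2}\)
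for \(0<|m|<q\). The sum of these bounds over \(m\) is \(O(h^2q^2)\).
Expanding the square and using
\(2|w_kw_{k'}|\le|w_k|^2+|w_{k'}|^2\) off the diagonal, we obtain
\[
 \int W^2\dd p^0=(1+O(h^2q^2))\sum_k|w_k|^2=\frac D{8\pi^4}+O(\eps^2/h^2).
\]
By \eqref{eq:quad} and \eqref{eq:sizes}, \(\E W^2\) differs from this by
\(O(\eps)\), which is within the error.

Next, \(h^4\E V^2=O(h^2\eps^2)\). A block of \(q\) cells has length
\(qh\le1\), so \eqref{eq:block} and \(|V(t)|\le C(1+|t|)/(qh)\) show that
\(Vp\) has total variation \(O(1/(qh))\). Integration by parts gives
\[
 h^4|\E WV|=h^4\Bigl|\int Z\dd(Vp)\Bigr|\le Ch^2\eps/q\le Ch^2\eps^2 .
\]
This proves the formula for \(\E f(X)^2\). It follows that
\(\|f(X)\|_2\le C(h^2\sqrt D+h\eps)\le C\eps^2\), by \eqref{eq:eps}.
The statements about \(g\) now follow from \(g(Y)=-f(X)+O(h^2)\).
\end{proof}

Expand \(\tau(1-e^{-v/\tau})=v-v^2/(2\tau)+O(|v|^3e^{|v|/\tau})\) in \(G_-\).
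The cubic terms contribute \(O(h^3\eps^{3/2})\). By \eqref{eq:quad} and
Lemma~\ref{lem:variance}, replacing \(p^0,p^1\) by the laws of \(X,Y\) changes
the linear terms by \(O(h^2\eps^2)\). It changes the quadratic terms by
\(O(h^4\eps)\). All these errors are \(O(h^2\eps^2)\), so \eqref{eq:fg},
\eqref{eq:round} and \eqref{eq:J} yield
\begin{align}
 G_-&=L\,\E(X-Y)^2-\frac{r_0}4\E f(X)^2-\frac{r_1}4\E g(Y)^2+O(h^2\eps^2)\notag\\
 &=\frac{L+L^{-1}}{12}h^2-\frac{r_0+r_1}{8\pi^4}h^4D+O(h^2\eps^2).\label{eq:dualvalue}
\end{align}

\paragraph{Primal competitor.}
It remains to find a plan for which the last three terms of \eqref{eq:gap} are
\(O(h^2\eps^2)\). We obtain it by moving the cell boundaries. Put
\[
 \Phi_0(t)=t-r_0h^2Z(t),\qquad \Phi_1(t)=t+r_1h^2Z(t).
\]
By \eqref{eq:sizes}, these are increasing homeomorphisms of \(\R\) that move
points by \(O(h\eps)\). Let \(t_i=\Phi_i^{-1}(t)\), and let \(\gamma\) be the
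law of \((X(t_0),Y(t_1))\).

The image under \(\Phi_0\) of the cell of \(x\in\Gamma_0\) has midpoint
\(x+O(h\eps)\) and length \(h_0(1-r_0h^2W(x))\). The image under \(\Phi_1\) of
the cell of \(y\in\Gamma_1\) has midpoint \(y+O(h\eps)\) and length
\(h_1(1+r_1h^2W(y)+O(h^2))\), because \(W\) varies by \(O(1)\) over that cell.
From \eqref{eq:cell} and \((h^2W)^2\le Ch^2\eps\) we get
\[
 \log\frac{\gamma_0(x)}{p^0(x)}=-r_0h^2W(x)+O(h\eps(1+x^2)),\qquad
 \log\frac{\gamma_1(y)}{p^1(y)}=r_1h^2W(y)+O(h\eps(1+y^2)).
\]
Comparison with \eqref{eq:fgW} shows that both divergences in \eqref{eq:gap}
are \(O(h^2\eps^2)\).

For the slack, recall that \(S(X(t_1),Y(t_1))=0\), that \(t_0-t_1=O(h)\), and
that \(f\) has increments \(O(h^2)\). Hence \(S(X(t_0),Y(t_1))=O(h^2)\).
This slack vanishes if \(X(t_0)=X(t_1)\) or \(Y(t_0)=Y(t_1)\). Otherwise a cell
boundary of each grid lies between \(t_0\) and \(t_1\), so for some \(n\)
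\[
 |t-\xi_n|\le Ch\eps,\qquad \|nL+\theta-\tfrac12\|\le C\eps .
\]
By \eqref{eq:sep}, at most \(C(1+q\eps)\le C'q\eps\) of any \(q\) consecutive
indices satisfy the second condition. Summing over blocks of length \(qh\le1\)
against the Gaussian weight bounds the probability of this event by
\(C\cdot h\eps\cdot q\eps/(qh)=C\eps^2\). Thus
\(\int S\dd\gamma=O(h^2\eps^2)\).

We conclude that \(G_h=G_-+O(h^2\eps^2)\). With \eqref{eq:reduction} and
\eqref{eq:dualvalue}, this proves Theorem~\ref{thm:main}.\qed

\paragraph{Rational slopes.}
Let \(L=\ell/q\) and \(\nu=h/\ell\). Then \(h_0=\ell\nu\), \(h_1=q\nu\) and
\(L\nu^2=h^2/(\ell q)\). After reflecting the line if necessary, we may assume
\(\ell(\theta_0+\frac12)-q(\theta_1+\frac12)\equiv\vartheta\pmod1\).
Only the terms \((k,l)=j(q,\ell)\) in the series for \(J\) are not negligible.
Their sum is
\[
 \frac1{\ell q}\sum_{j\ne0}\frac{\ee(j\vartheta)}{4\pi^2j^2}
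 =\frac{B_2(\vartheta)}{2\ell q},\qquad B_2(t)=t^2-t+\tfrac16 .
\]
Set
\[
 z=\min\Bigl\{\vartheta,\frac{1/2-\vartheta}{\lambda}\Bigr\},\qquad
 d_i=\frac{r_i}{r_0+r_1}\,z\nu,
\]
and let \(\gamma\) be the law of \((X(t+d_0),Y(t-d_1))\). The difference of its
coordinates is \(z\nu\) plus two sawtooth terms, whose relative phase is now
\(\vartheta-z\). As in \eqref{eq:round}, up to a negligible term,
\[
 L\int(x-y)^2\dd\gamma=\frac{L+L^{-1}}{12}h^2
 +\frac{h^2}{\ell q}\bigl(z^2-B_2(\vartheta-z)\bigr).
\]
By \eqref{eq:cell},
\begin{equation}\label{eq:tilt}
 \log\frac{\gamma_0(x)}{p^0(x)}=\frac{d_0x}P+O(h^2(1+x^2)),\qquad
 \log\frac{\gamma_1(y)}{p^1(y)}=-\frac{d_1y}P+O(h^2(1+y^2)).
\end{equation}
The two penalties in \(\cF(\gamma)\) therefore add up to
\[
 \frac{\tau_0d_0^2+\tau_1d_1^2}{2P}+O(h^3)=\frac{\lambda z^2h^2}{\ell q}+O(h^3).
\]
Since \((1+\lambda)z^2-B_2(\vartheta-z)=F(\vartheta)\), it suffices to show that
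\(\gamma\) is optimal up to \(O(h^4)\).

Start with \(\eta_n=Y(\xi_n-z\nu)\). Over a period of \(q\) indices, the distance
from \(\xi_n-z\nu\) to the left end of its \(\Gamma_1\)-cell takes the values
\(\nu(\vartheta-z+j)\), \(0\le j<q\), once each. The average of
\(\xi_n-\eta_n\) is thus \(\nu(\vartheta-\frac12)\). If \(z<\vartheta\), this
equals \(-\lambda z\nu\). If \(z=\vartheta\), then \(\xi_n-z\nu\) is a cell
boundary of \(\Gamma_1\) once in each period. At those indices we lower
\(\eta_n\) by \(q\nu(\frac12-\vartheta-\lambda z)\in[0,h_1]\), which again makes
the average \(-\lambda z\nu\).

In both cases \(\eta_n\) lies between the left limit and the value of \(Y\) at
\(\xi_n-z\nu\). Hence \((\eta_n)\) is non-decreasing, and
Lemma~\ref{lem:stair} gives \(S=0\) on the support of \(\gamma\). The increments
of \(f\) are periodic, and \(2L\lambda z\nu=\tau_id_i/P\) for \(i=0,1\).
With a suitable additive constant, therefore,
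\[
 f(x)=-\tau_0d_0x/P+O(h^2),\qquad g(y)=\tau_1d_1y/P+O(h^2).
\]
By \eqref{eq:tilt}, both divergences in \eqref{eq:gap} are \(O(h^4)\). So
\(G_-\le G_h\le\cF(\gamma)=G_-+O(h^4)\), which proves
Theorem~\ref{thm:rational}.\qed

\section{Consequences and numerical verification}

For irrational \(L\), let \(1=q_0<q_1<\cdots\) be the distinct denominators of
its convergents. They satisfy \(q_{n+2}\ge2q_n\) and \cite{khinchin}
\begin{equation}\label{eq:cf}
 \frac1{2q_{n+1}}<\|q_nL\|<\frac1{q_{n+1}},\qquad
 \|kL\|\ge\|q_nL\|\quad(1\le k<q_{n+1}).
\end{equation}
Each \(q_n\) is thus admissible. Keeping the terms \(k=q_m\) for the lower
bound, and applying \eqref{eq:eps} on each range \(q_m\le k<q_{m+1}\) for the
upper bound, we get
\begin{equation}\label{eq:Dcf}
 \sum_{m<n}\Bigl(\frac{q_{m+1}}{q_m}\Bigr)^2\le D_{q_n}
 \le C\sum_{m<n}\Bigl(\frac{q_{m+1}}{q_m}\Bigr)^2 .
\end{equation}

\begin{corollary}[Lower bounds]\label{cor:lower}
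If \(L\ne1\), then \(\liminf_{h\to0}h^{-2}(\mathsf U_h-\mathsf U)>0\).
If \(L\) is irrational, then \(R_h=o(h^2)\) and
\[
 \liminf_{h\to0}\frac{R_h}{h^4\log(1/h)}\le-2eB<0 .
\]
\end{corollary}

\begin{proof}
For \(L=\ell/q\), Theorem~\ref{thm:rational} bounds the first lower limit from
below by \(M(\ell^2+q^2-2)/(12\ell q)\). Let \(L\) be irrational. With
\(q=q_n\) fixed, \eqref{eq:main} gives \(\limsup h^{-2}|R_h|\le Cq_n^{-2}\), so
\(R_h=o(h^2)\). Next, \(x^2\ge2e\log x\) and \eqref{eq:Dcf} give
\(D_{q_n}\ge2e\log q_n\). At \(h=\delta/q_n\) with \(0<\delta<1\),
\[
 R_h=-Bh^4D_{q_n}\bigl(1+O(\delta^2+\delta^{-2}/D_{q_n})\bigr).
\]
Let \(n\to\infty\) and then \(\delta\to0\).
\end{proof}

The order \(h^4\log(1/h)\) is attained. For every quadratic irrational \(L\),
Beck \cite{beck} proved that
\(\sum_{k\le N}k^{-2}\|kL\|^{-2}=4\pi^4c(L)\log N+O(1)\). The constant
\(c(L)>0\) is computed from the arithmetic of \(\mathbb Q(L)\); for instance
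\(c(\sqrt3)^{-1}=12\sqrt3\log(2+\sqrt3)\). See \cite[Sec.~1 and (5)]{borda}.

\begin{corollary}[Quadratic slopes]\label{cor:quadratic}
If \(L\) is a quadratic irrational, then
\[
 \mathsf U_h=\mathsf U+Ah^2-\frac{M(r_0+r_1)c(L)}2\,h^4\log\frac1h
 +O\Bigl(h^4\sqrt{\log(1/h)}\Bigr).
\]
\end{corollary}

\begin{proof}
The ratios \(q_{n+1}/q_n\) are bounded, so in \eqref{eq:main} we can take
\(q=q_n\asymp h^{-1}(\log(1/h))^{-1/4}\).
\end{proof}

\begin{remark}
By \eqref{eq:riccati}, Theorem~\ref{thm:rational} and
Corollary~\ref{cor:quadratic} together cover all rational variances and
penalties. For example, \(\tau_0=\tau_1=2\), \(\sigma_0^2=1/5\) and
\(\sigma_1^2=1\) give \(L=\sqrt3\) and
\[
 \frac{\mathsf U_h-\mathsf U}{M}=\frac{h^2}{3\sqrt3}
 -\frac{(1+o(1))\,h^4\log(1/h)}{12\sqrt3\,\log(2+\sqrt3)} .
\]
\end{remark}

We turn to extrapolation. Fix real weights \(c_0,\dots,c_N\) with
\(\sum_jc_j=1\), and let \(E_h=\sum_jc_j\mathsf U_{2^{-j}h}-\mathsf U\).
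For irrational \(L\), Corollary~\ref{cor:lower} gives \(|E_h|\asymp h^2\) unless
\(\sum_jc_j4^{-j}=0\). Under that condition, further levels do not raise the
order anywhere in the range between two and four.

\begin{corollary}[Extrapolation barrier]\label{cor:barrier}
Let \(L\) be irrational, \(\sum_jc_j=1\), \(\sum_jc_j4^{-j}=0\), and
\(2<s<4\). Then
\[
 E_h=O(h^s)\quad\Longleftrightarrow\quad q_{n+1}=O\bigl(q_n^{2/(s-2)}\bigr).
\]
In particular, if the irrationality exponent
\(\mu=1+\limsup_n\log q_{n+1}/\log q_n\) lies in \((2,\infty]\), then the
supremum of the orders of \(E_h\) is \(2+2/(\mu-1)\), whatever the weights.
\end{corollary}

\begin{proof}
We have \(E_h=\sum_jc_jR_{2^{-j}h}\). Put \(K_n=D_{q_n}q_n^{s-4}\).
By \eqref{eq:Dcf} and the geometric growth of \(q_n\), the condition on the
right holds if and only if \((K_n)\) is bounded. Also
\(q_l^{-2}\le K_{l+1}q_{l+1}^{2-s}\). For \(q_l\le1/h<q_{l+1}\),
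Theorem~\ref{thm:main} therefore gives
\begin{equation}\label{eq:record}
 |R_h|\le C(h^4D_{q_l}+h^2q_l^{-2})\le C(K_l+K_{l+1})h^s .
\end{equation}
This proves sufficiency.

Suppose that \(E_h=O(h^s)\) and that \((K_n)\) is unbounded. Let \(n\to\infty\)
along indices with \(K_n=\max_{l\le n}K_l\). For each \(m\in\Z\) and large
\(n\), set
\[
 y_m^{(n)}=\frac{q_n^s}{K_n}\,R_{2^m/q_n}=\frac{q_n^4}{D_{q_n}}\,R_{2^m/q_n}.
\]
For \(m\ge1\), \eqref{eq:record} gives \(|y^{(n)}_m|\le C2^{sm}\). For
\(m\le0\), Theorem~\ref{thm:main} with \(q=q_n\) gives
\(y_m^{(n)}=-B\,16^m+O(64^m+4^m/D_{q_n})\). Finally,
\(\sum_jc_jy^{(n)}_{m-j}=O(2^{sm}/K_n)\to0\). A diagonal subsequence thus
converges to a non-zero sequence \((y_m)_{m\in\Z}\) with
\[
 \sum_jc_jy_{m-j}=0,\qquad |y_m|\le C\min\{16^m,2^{sm}\}.
\]
Choose \(s<s'<4\). The sequence \(2^{-s'm}y_m\) is summable, and its Fourier
transform is annihilated by the non-zero trigonometric polynomial
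\(\sum_jc_j2^{-s'j}\ee(jt)\). Hence \(y=0\), a contradiction.
\end{proof}

For a Liouville slope, then, no such scheme reaches any order above two.
Typical slopes behave differently from both Liouville numbers and quadratic
irrationals.

\begin{corollary}[Random slopes]\label{cor:levy}
Let the Gaussian data and the penalties be random in such a way that \(L\) has a
density, and let the offsets be deterministic. As \(h\to0\),
\[
 -\frac{10\pi^3R_h}{M(r_0+r_1)\,h^4\log^2(1/h)}
\]
converges in distribution to the standard L\'evy law, with density
\((2\pi)^{-1/2}x^{-3/2}e^{-1/(2x)}\) on \((0,\infty)\).
\end{corollary}

\begin{proof}
Let \(Q_N\) be the squared \(L^2\) discrepancy of the point set
\(\{(\{\pm kL\},k/N):0\le k<N\}\). Borda \cite[Thm.~4]{borda} proves that
\(5\pi^3Q_N/\log^2N\) converges to the standard L\'evy law when \(L\) has a
density. For \(q_n\le N<q_{n+1}\), his Proposition~7, together with
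\eqref{eq:eps} and the fact that each partial quotient is at most the
corresponding ratio of denominators, gives
\begin{equation}\label{eq:borda}
 \Bigl|Q_N-\frac{D_{q_n}}{4\pi^4}\Bigr|\le C\Bigl(\frac{q_{n+1}^2}{q_n^2}
 +\sum_{m\le n}\frac{q_{m+1}}{q_m^2}+\frac1N\sum_{m<n}\frac{q_{m+1}^3}{q_m^2}\Bigr)
\end{equation}
with an absolute constant.

Take \(N=\lfloor h^{-1}(\log(1/h))^{-1/2}\rfloor\). For \(H>1\), consider the
event that \(k\|kL\|\ge H^{-1}(k/N)^{1/4}\) for all \(1\le k\le N\). Its
complement has Lebesgue measure at most \(8/H\) modulo one. Its probability
therefore tends to one as \(H\to\infty\), uniformly in \(N\). On this event,
\eqref{eq:cf} gives \(q_{m+1}/q_m\le H(N/q_m)^{1/4}\) for \(m\le n\). It follows
that \(N/q_n\le q_{n+1}/q_n\le H^{4/3}\), and that the last term of
\eqref{eq:borda} is \(O(H^3)\). The series \(\sum_mq_{m+1}/q_m^2\) converges
almost surely, since almost every number has irrationality exponent two.
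Thus \(D_{q_n}-4\pi^4Q_N\) and \(N/q_n\) are bounded in probability.
Theorem~\ref{thm:main} with \(q=q_n\) now gives
\[
 -\frac{R_h}{Bh^4}=4\pi^4Q_N+O_{\mathbb P}(\log(1/h)),
\]
and the claim follows from \(\log N\sim\log(1/h)\).
\end{proof}

\begin{remark}
Both theorems also determine the error in dimension \(d\) for diagonal
covariances on Cartesian grids. The mass decomposition in \cite[Sec.~3]{yz}
applies to sampled Gaussians as well. It writes the value as
\(\tau_0|\alpha|+\tau_1|\beta|-(\tau_0+\tau_1)M\), where \(M\) is an exponential
of the minimum of a normalized problem. That minimum is additive over
coordinates, because the cost is additive and KL is superadditive relative to a
product measure. So \(M\) is multiplicative. Applying \eqref{eq:reduction} to
each coordinate, and using \(G_h^{(i)}=O(h^2)\), we obtain
\(\mathsf U_h-\mathsf U=M\sum_{i=1}^dG_h^{(i)}+O(h^4)\).
\end{remark}

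The example in \cite[Table~2]{yz} has \(M\approx0.767998\) and
\(1749L^2+308L=1337\). Its slope \(L\approx0.790693\) is a quadratic irrational,
with \(4/5\) among its convergents. This gives \(A\approx0.131546\) and
\(BD_5\approx0.06316\). Table~\ref{tab:check} compares \eqref{eq:main} with the
published gaps. We read the published grid as \(n\) points on \([-6.4,6.8]\)
with pointwise weights. These grids are truncated and have \(5h>1\), and we
chose \(q=5\) by hand, so the table is an illustration outside the hypotheses
of the theorem. The correction improves the agreement on the three finer grids
and worsens it on the coarsest.

\begin{table}[H]
\centering
\small
\caption{Gaps reported in \cite{yz}, compared with one and two terms of the
expansion.}
\label{tab:check}
\begin{tabular}{ccccc}
\toprule
\(n\) & \(h\) & Reported gap & \(Ah^2\) & \(Ah^2-BD_5h^4\)\\
\midrule
21 & 0.660 & 0.05483 & 0.05730 & 0.04532\\
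31 & 0.440 & 0.02275 & 0.02547 & 0.02310\\
41 & 0.330 & 0.01360 & 0.01433 & 0.01358\\
51 & 0.264 & 0.00881 & 0.00917 & 0.00886\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

On the line, the Gaussian closed form depends analytically on the data, while
its grid error depends on the continued fraction of the Riccati root. The
marginal penalties allow the discrete problem to profit from fluctuations of
its own potentials. For irrational slopes this gain is at least of order
\(h^4\log(1/h)\) along a sequence of meshes. For slopes with irrationality
exponent above two, it limits every fixed dyadic extrapolation scheme.

We have not shown that the constant \(2e\) in Corollary~\ref{cor:lower} is
optimal. When \(\mu=2\), we do not exclude orders above four for schemes with
several levels. Non-diagonal covariances, where the circle rotation is replaced
by an action on a higher-dimensional torus, are also left open.

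\end{document}
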